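# Uniform Sparse Recovery by Plain Matching Pursuit from Almost Linearly Many Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Matching pursuit (MP), known in statistics as $L_2$-boosting, is the simplest greedy method for sparse regression: it updates one coefficient at a time and never refits or prunes. Convex relaxation and orthogonal matching pursuit recover every $k$-sparse vector in $\mathbb{R}^n$ from $O(k\log n)$ measurements, whereas the known guarantees of this kind for MP need at least order $k^2$. We show that the quadratic cost is not inherent. For every $n\ge k^3$ we construct a matrix with unit-norm columns and $k\,2^{O(\sqrt{\log k})}\log^3 n$ rows on which MP converges geometrically to every $k$-sparse vector, for every step size in $(0,1]$ and every tie-breaking rule. The exponent of $k$ is optimal. With early stopping, the recovery is stable under noise and approximate sparsity. The matrix is built from an expander graph by adding to each column one spike of graded height. We prove that every support then lies inside a moderately larger set that the greedy rule cannot leave. We also show that matrices with the restricted isometry property need order $k^{3/2}$ rows to confine the algorithm in this way.

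## 1 INTRODUCTION

Recovering a sparse vector from few linear measurements is a basic problem in machine learning and signal processing. One of the oldest methods for it is matching pursuit (MP) [1], which repeatedly finds the column most correlated with the residual and updates that one coefficient. The same iteration is called $L_2$-boosting in statistics [2], [3] and the pure greedy algorithm in approximation theory [4].

For many other methods, the cost of *uniform* recovery, in which one matrix serves all $k$-sparse vectors in $\mathbb{R}^n$, is well understood. A total of $O(k\log n)$ measurements suffices for $\ell_1$-minimization [5], [6], for orthogonal matching pursuit (OMP) run for $O(k)$ steps [7], and for pursuits with a pruning step [8], [9]. The analyses of these greedy methods depend on the refitting or pruning, which keeps the iterate sparse. MP has neither. It typically runs forever, and any iteration may bring in a new column.

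The classical guarantee for MP is due to Gribonval and Vandergheynst [10], building on Tropp [11]. It shows that MP never selects a wrong column when the coherence is of order $1/k$, and this requires order $k^2$ measurements. Much less is known below that number. Under a sparse eigenvalue condition, Luo, Spindler and Kueck [12] prove polynomial decay of the residual for a limited number of iterations, which does not give exact recovery. Vogt [13] shows that MP can fail under an arbitrarily strong nullspace property. A recent prediction bound for the boosting flow [14] assumes a bound on the $\ell_1$-norm of the stopped iterate. To our knowledge, it has remained open whether MP can achieve uniform exact recovery from a subquadratic number of measurements on any matrix with $n\gg k^2$ columns.

In this paper we show that it can, and that $k^{1+o(1)}\log^3 n$ measurements suffice. We allow MP to select wrong columns, but we bound the set of all columns that it could ever select. Two ingredients are borrowed: expander graphs as measurement matrices [9], [15], and the enlargement of a vertex set to a closure in an expander, which is familiar from proof complexity [16]. The new ingredient is a hierarchy of spikes, which prevents the residual from concentrating on a few rows while recruiting only a controlled number of extra columns.

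Section 2 describes the algorithm and the matrix. Section 3 states and discusses the results, and Section 4 proves the recovery guarantees. Section 5 concludes, and the Appendix proves the lower bound.

## 2 SIGNAL MODELWe observe
$$\mathbf y=\mathbf A\mathbf x+\mathbf e, \tag{1}$$
where $\mathbf A=[\mathbf a_1\cdots\mathbf a_n]\in\mathbb R^{m\times n}$ has unit-norm columns and $\mathbf e$ is noise. We write $\mathbf A_T$ for the submatrix with column set $T$, and $E_k(\mathbf x)$ for the $\ell_1$-distance from $\mathbf x$ to the $k$-sparse vectors. Table I lists the algorithm. Classical MP is the case $\nu=1$, $\omega=0$.

TABLE I
MATCHING PURSUIT ($L_2$-BOOSTING)

| **Input:** $\mathbf A$, $\mathbf y$, step size $\nu\in(0,1]$, tolerance $\omega\ge0$ |
|---|
| **Initialize** $\mathbf x^0=\mathbf 0$. **For** $\tau=0,1,2,\ldots$: |
| 1. Compute $\boldsymbol\gamma=\mathbf A^T(\mathbf y-\mathbf A\mathbf x^\tau)$. |
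| 2. If $\Vert\boldsymbol\gamma\Vert_\infty\le5\omega$, stop and output $\hat{\mathbf x}=\mathbf x^\tau$. |
| 3. Pick any $i$ maximizing $\vert\gamma_i\vert$. Obtain $\mathbf x^{\tau+1}$ by adding $\nu\gamma_i$ to the $i$th entry of $\mathbf x^\tau$. |

**Definition 2.1 (Uniform recovery).** *MP achieves uniform $k$-sparse recovery on $\mathbf A$ if, with $\mathbf e=\mathbf 0$ and $\omega=0$, its iterates converge to $\mathbf x$ (or stop at $\mathbf x$) for every $k$-sparse $\mathbf x$, every $\nu\in(0,1]$, and every way of breaking ties.* □

Fix $k\ge2$ and $n\ge3$. The parameters of the construction are given in Table II. They satisfy
$$Z=2^{O(\sqrt{\log k})},\qquad K,L=k\,2^{O(\sqrt{\log k})},\qquad m_0=k\,2^{O(\sqrt{\log k})}\log^3n. \tag{2}$$
Also $K\le Z^J$, because $Z^{J-4}\ge Z\cdot Z^{\sqrt{\log_2k}}\ge16k$.

TABLE II
PARAMETERS

| Notation | Description |
|---|---|
| $J=5+\lceil\sqrt{\log_2k}\,\rceil$ | largest level |
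| $\alpha_j=64^{-(j+1)}$, $-1\le j\le J$ | spike height at level $j$ |
| $Z=2/\alpha_J=2^{6J+7}$ | growth factor of the levels |
| $K=16Z^4k$ | bound on the number of selected columns |
| $L=3ZK$ | time scale of convergence |
| $t=\lceil\log_2n\rceil$, $\ \varepsilon=1/(70Z^5)$ | expansion loss and its ratio to $\sqrt d$ |
| $d=(t/\varepsilon)^2$ | degree of the graph |
| $m_0=12Kd^2/t$ | smallest number of rows |

Let $m\ge m_0$ and $n\ge m(K+1)$. Partition the column indices into groups $G_1,\ldots,G_m$, one for each row and each of size at least $K+1$. Put $\pi(i)=r$ for $i\in G_r$.

Order each group arbitrarily, and give its $u$th member the *level* $\min\{J,\lceil\log_Zu\rceil\}$. For a column $i$ of level $j$, set
$$s_i=\alpha_j,\qquad b_i=\sqrt{(1-s_i^2)/d}.$$
Thus $2/Z\le s_i\le1/64$ and $1/(2\sqrt d)\le b_i\le1/\sqrt d$.

Given a set $N(i)$ of $d$ rows not containing $\pi(i)$, define the unit vector
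$$[\mathbf a_i]_r=\begin{cases}s_i,&r=\pi(i),\\ b_i,&r\in N(i),\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$
We call the entry $s_i$ the *spike* of the column. Writing $N(T)=\bigcup_{i\in T}N(i)$, we need only the following property of the graph.

**Assumption 2.2 (Expansion).** *Every set $T$ of at most $K$ columns satisfies $|N(T)|\ge(d-t)|T|$.* □

## 3 MAIN RESULTS

By [10], [11], noiseless MP selects only columns of the true support $S$, and converges geometrically, if $\mathbf A_S$ is injective and
$$\max_{i\notin S}\|\mathbf A_S^\dagger\mathbf a_i\|_1<1. \tag{4}$$
This holds for all $|S|\le k$ if the coherence $\mu=\max_{i\ne l}|\mathbf a_i^T\mathbf a_l|$ satisfies
$$(2k-1)\mu<1. \tag{5}$$
For $n\ge2m$, condition (5) and the Welch bound [6] force $m>(2k-1)^2/2$.

We shall instead establish a robust form of (4) for a superset of $S$. The first lemma, a standard calculation, supplies the graph.

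**Lemma 3.1.** If the $N(i)$ are independent, uniformly random $d$-subsets of $\{1,\ldots,m\}\setminus\{\pi(i)\}$, then Assumption 2.2 holds with probability at least $1-1/(n-1)$. □

Our central result concerns the matrix alone.

**Theorem 3.2 (Confinement).** Let $\mathbf A$ be given by (3) and satisfy Assumption 2.2. For every set $S$ of at most $k$ columns and every $\mathbf u\in\mathbb R^m$, there is a set $T\supseteq S$ with $|T|<K$ that has the following property. For any $\mathbf h$ supported on $T$, put
$$\mathbf z=\mathbf A\mathbf h+\mathbf u,\qquad\lambda=\max\{\|\mathbf A^T\mathbf z\|_\infty,\ \|\mathbf u\|_1/k\}.$$
Then
$$\max_{i\notin T}|\mathbf a_i^T\mathbf z|\le\lambda/2,\qquad\|\mathbf z\|_\infty\le Z\lambda,\qquad\|\mathbf h\|_1\le2ZK\lambda. \tag{6}$$
□

This yields the following guarantee for the algorithm.

**Theorem 3.3 (Recovery).** Let $\mathbf A$ be as in Theorem 3.2. Let $\mathbf x$, $\mathbf e$ and $\nu\in(0,1]$ be arbitrary, and suppose that
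$$\omega\ge\max\{\|\mathbf A^T\mathbf e\|_\infty,\ 2\sqrt d\,E_k(\mathbf x)/k\}. \tag{7}$$
Then MP selects fewer than $K$ distinct columns in its entire run, and every iterate satisfies
$$\|\mathbf A(\mathbf x-\mathbf x^\tau)\|_2\le\exp\!\big(-\nu\tau/(6L)\big)\|\mathbf A\mathbf x\|_2. \tag{8}$$
If $\omega=0$, then
$$\|\mathbf x-\mathbf x^\tau\|_1\le L\exp\!\big(-\nu\tau/(6L)\big)\|\mathbf x\|_1. \tag{9}$$
If $\omega>0$, the algorithm stops. Whenever it stops,
$$\|\mathbf x-\hat{\mathbf x}\|_1\le E_k(\mathbf x)+4L\omega,\qquad\|\mathbf A(\mathbf x-\hat{\mathbf x})\|_2^2\le36L\omega^2. \tag{10}$$
□

**Corollary 3.4.** Let $m_{\rm MP}(k,n)$ be the least number of rows of a matrix with $n$ unit-norm columns on which MP achieves uniform $k$-sparse recovery. There is an absolute constant $C$ such that, for all $k\ge2$ and $n\ge k^3$,
$$2k\le m_{\rm MP}(k,n)\le k\,2^{C\sqrt{\log k}}\log^3n. \tag{11}$$
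In particular, $m_{\rm MP}(k,n)=k^{1+o(1)}$ when $k^3\le n\le\exp(k^{o(1)})$. □

The usual matrices of compressive sensing cannot be confining with so few rows.

**Proposition 3.5.** Let $k\le M$ and $n\ge M^{3/2}$, and let $\mathbf A\in\mathbb R^{m\times n}$ have unit-norm columns. Suppose that the Gram matrix of any $M$ columns has its spectrum in $[1/2,3/2]$. If every set of $k$ columns is contained in a set of at most $M$ columns that satisfies (4), then
$$m\ge k\sqrt M/12\ge k^{3/2}/12.$$
□

We make several remarks on these results.

1. With $\mathbf u=\mathbf 0$, Theorem 3.2 implies that $\mathbf A_T$ is injective and that $\|\mathbf A_T^\dagger\mathbf a_i\|_1\le1/2$ for $i\notin T$. Indeed, for $\mathbf z$ in the range of $\mathbf A_T$ we have $\mathbf a_i^T\mathbf z=(\mathbf A_T^\dagger\mathbf a_i)^T\mathbf A_T^T\mathbf z$, and $\mathbf A_T^T\mathbf z$ can be any vector. So the residual may leave the span of the true columns, but it stays in a fixed subspace of dimension $k^{1+o(1)}$.

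2. Expansion says that few columns share many rows with a small set $T$. This alone does not control correlations, since one shared row may carry a very large residual. The spikes rule that out, because such a row would be noticed by a column of its own group. Their graded heights make the columns of a group enter level by level, and each level damps the row enough to shield the next. The factor $2^{O(\sqrt{\log k})}$ comes from balancing the number of levels against their growth.

3. Suppose that $\mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ and $\omega=2\sigma\sqrt{\log n}$. With probability at least $1-2/n$, the bound (10) gives, for all $k$-sparse $\mathbf x$ at once,
$$\|\mathbf A(\mathbf x-\hat{\mathbf x})\|_2^2\le144L\sigma^2\log n=k^{1+o(1)}\sigma^2\log n.$$
This is the usual sparse regression rate up to $k^{o(1)}$, whatever the signal strength. The bound of [12], which concerns designs with bounded sparse eigenvalues, loses a power of the signal-to-noise ratio.

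4. For $\mathbf e=\mathbf 0$ and equality in (7), the bound (10) reads $\|\mathbf x-\hat{\mathbf x}\|_1\le k^{o(1)}(\log n)E_k(\mathbf x)$ for every $\mathbf x\in\mathbb R^n$.

5. The constants are very large, so the improvement over (5) is asymptotic. The construction also needs $n\ge m(K+1)$. A shorter signal can be padded with zeros, but MP must then run on the full dictionary.

## 4 MATHEMATICAL PROOFS

### 4.1 Proof of Lemma 3.1

Fix $T$ with $|T|=u\le K$, and draw the $du$ elements of the sets $N(i)$, $i\in T$, one at a time. Given the past, each draw repeats an earlier row with probability at most $dK/(m-d)\le t/(11d)$. Expansion fails for $T$ only if there are more than $tu$ repeats, which has probability at most
$$\binom{du}{tu}\Big(\frac t{11d}\Big)^{tu}\le\Big(\frac{\mathrm e}{11}\Big)^{tu}\le4^{-tu}\le n^{-2u}.$$
A union bound gives total failure probability at most $\sum_{u\ge1}n^{-u}=1/(n-1)$. □

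### 4.2 Proof of Theorem 3.2

Put $v_r=k|u_r|/\|\mathbf u\|_1$, or $v_r=0$ if $\mathbf u=\mathbf 0$. Then $\sum_rv_r\le k$. Call a pair $(\mathbf h,\mathbf z)$ *admissible for $T$* if
$$\operatorname{supp}\mathbf h\subseteq T,\qquad|z_r-[\mathbf A\mathbf h]_r|\le v_r\ \text{ for all }r,\qquad\|\mathbf A^T\mathbf z\|_\infty\le1.$$
The pair in the theorem becomes admissible when divided by any positive number that is at least $\lambda$. It therefore suffices to find $T\supseteq S$ with $|T|<K$ such that every admissible pair satisfies (6) with $1$ in place of $\lambda$.

Let $R(T)=N(T)\cup\pi(T)$ be the set of rows touched by $T$. We say that $T$ *crowds* a column $i\notin T$ if
$$|N(i)\cap R(T)|>\frac{\sqrt d}{8Z}\qquad\text{or}\qquad\sum_{r\in N(i)\setminus R(T)}v_r>1. \tag{12}$$
We use three lemmas, whose proofs are placed at the end of this subsection. The first says that an uncrowded column sees the residual essentially through its spike.

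**Lemma 4.1.** *Suppose that $|T|\le K$ and that $T$ crowds no column. Then every pair admissible for $T$ satisfies*
$$\|\mathbf z\|_\infty\le Z,\qquad|\mathbf a_i^T\mathbf z-s_iz_{\pi(i)}|\le1/4\quad\text{for all }i\notin T. \tag{13}$$
□

For $|T|\le K$, apply Hall's theorem to $d-t$ copies of each $i\in T$. Assumption 2.2 then gives pairwise disjoint sets $O(i)\subseteq N(i)$ of size $d-t$. We say that $i$ *owns* the rows of $O(i)$.

Put $c_i=(d-t)b_i^2$. This number lies in $[1/2,1]$ and depends only on the level of $i$. Given $\mathbf h$, put $o_r=b_ih_i$ if $i$ owns $r$, and $o_r=0$ if $r$ has no owner.

**Lemma 4.2.** *Let $|T|\le K$, and let $\mathcal H$ be a finite family of pairs admissible for $T$, each with $\|\mathbf z\|_\infty\le Z$. Put $w_i=\max_{\mathcal H}|h_i|$, or zero if $\mathcal H$ is empty. There are numbers $q_r,\eta_i\ge0$ such that every pair in $\mathcal H$ satisfies*
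$$\Big|z_r-o_r-\sum_{l\in T\cap G_r}s_lh_l\Big|\le q_r\quad\text{for all }r, \tag{14}$$
$$|\mathbf a_i^T\mathbf z-s_iz_{\pi(i)}-c_ih_i|\le\eta_i\quad\text{for all }i\in T. \tag{15}$$
*Moreover, $w_i\le Z+2\eta_i$ for $i\in T$, and*
$$\sum_{i\in T}w_i\le2ZK,\qquad\sum_rq_r\le k+2\varepsilon ZK,\qquad\sum_{i\in T}\eta_i\le6\varepsilon ZK. \tag{16}$$
□

*Construction of $T$.* Start with $T=S$. While $|T|<K$, add one column by the first applicable rule below.

- **Rule 1.** If $T$ crowds some column, add that column.
- **Rule 2.** If $|\mathbf a_i^T\mathbf z|>1/2$ for some $i\notin T$ and some pair admissible for $T$, add $i$. Record this pair as the *witness* of $i$.

Suppose the process halts with $|T|<K$. The first bound in (6) holds because Rule 2 does not apply. The second follows from Lemma 4.1, and the third from Lemma 4.2 applied to a single pair. So it remains to rule out reaching $|T|=K$.

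Assume from now on that $T$ is the final set and $|T|=K$. Let $F$ be the set of columns added by Rule 2.

*Counting the columns outside $F$.* Each column increases $|R(T)|$ by at most $d+1$. A column satisfying the first condition of (12) falls short of this by more than $\sqrt d/(8Z)$. At the end $|R(T)|\ge(d-t)K$, so the number of such columns is at most
$$8Z(t+1)K/\sqrt d\le16\varepsilon ZK.$$
A column satisfying the second condition brings $v$-mass greater than one into $R(T)$, which can happen at most $k$ times. Including $S$, we obtain
$$|T\setminus F|\le2k+16\varepsilon ZK. \tag{17}$$

*Counting the columns in $F$.* Rule 2 is used only when no column is crowded, so every witness has $\|\mathbf z\|_\infty\le Z$ by Lemma 4.1. Apply Lemma 4.2 to the final set $T$ and the family of all witnesses. Define the *load* of row $r$ as
$$p_r=q_r+\sum_{l\in T\cap G_r}\eta_l+\sum_{l\in(T\setminus F)\cap G_r}w_l. \tag{18}$$
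From $w_l\le Z+2\eta_l$, (16) and (17),
$$\sum_rp_r\le k+20\varepsilon ZK+Z|T\setminus F|\le3Zk+17\varepsilon Z^2K. \tag{19}$$

For an integer $j\ge-1$, call a row *$j$-quiet* if $p_r\le Z^{j-1}$. Call a column $i\in T$ *$j$-regular* if all but at most $d/Z$ rows of $O(i)$ are $j$-quiet. Both properties persist as $j$ increases. The next lemma is the main step.

**Lemma 4.3.** *Let $r$ be a $j$-quiet row that has either no owner or a $j$-regular owner. Then $|F\cap G_r|\le\lfloor Z^j\rfloor$.* □

Let $j_r\ge-1$ be the least $j$ for which row $r$ is $j$-quiet. Let $j'_i\ge-1$ be the least $j$ for which column $i$ is $j$-regular. If $j_r\ge0$, then $p_r>Z^{j_r-2}$. If $j'_i\ge0$, then more than $d/Z$ rows of $O(i)$ have load above $Z^{j'_i-2}$. Since $\lfloor Z^{-1}\rfloor=0$, in all cases
$$\lfloor Z^{j_r}\rfloor\le Z^2p_r,\qquad d\lfloor Z^{j'_i}\rfloor\le Z^3\sum_{r\in O(i)}p_r.$$

Apply Lemma 4.3 with $j=j_r$ to each row without an owner, and with $j=\max\{j_r,j'_i\}$ to each $r\in O(i)$. The sets $O(i)$ are disjoint, so (19) gives
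$$|F|\le(Z^2+Z^3)\sum_rp_r\le6Z^4k+34\varepsilon Z^5K.$$
Adding (17) yields
$$K\le7Z^4k+35\varepsilon Z^5K=\frac7{16}K+\frac12K<K.$$
This contradiction proves the theorem. □

**Proof of Lemma 4.1.** Outside $R(T)$ we have $[\mathbf A\mathbf h]_r=0$, and hence $|z_r|\le v_r$. Both conditions in (12) fail for $i\notin T$, so
$$|\mathbf a_i^T\mathbf z-s_iz_{\pi(i)}|\le\frac1{\sqrt d}\sum_{r\in N(i)}|z_r|\le\frac{\|\mathbf z\|_\infty}{8Z}+\frac18. \tag{20}$$
Choose $r$ with $|z_r|=\|\mathbf z\|_\infty$. Since $|G_r|>K$, there is some $i\in G_r\setminus T$. Using $s_i\ge2/Z$ and $|\mathbf a_i^T\mathbf z|\le1$ in (20), we get
$$\Big(\frac2Z-\frac1{8Z}\Big)\|\mathbf z\|_\infty\le\frac98.$$
Thus $\|\mathbf z\|_\infty\le Z$. Substituting this into (20) completes the proof. □

**Proof of Lemma 4.2.** Define
$$q_r=v_r+\frac1{\sqrt d}\sum_{i\in T:\ r\in N(i)\setminus O(i)}w_i,$$
$$\eta_i=\frac1{\sqrt d}\Big[tZ+\sum_{r\in O(i)}\Big(q_r+\sum_{l\in T\cap G_r}w_l\Big)\Big].$$
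Then (14) follows from (3) and admissibility. For (15), observe that
$$\mathbf a_i^T\mathbf z-s_iz_{\pi(i)}-c_ih_i=b_i\sum_{r\in N(i)\setminus O(i)}z_r+b_i\sum_{r\in O(i)}(z_r-o_r).$$
The first sum has $t$ terms, each at most $Z$ in absolute value, and the second is bounded by (14). This proves (15).

It follows that $c_i|h_i|\le1+Z/64+\eta_i$, and so $w_i\le Z+2\eta_i$.

Put $W=\sum_{i\in T}w_i$. Each column of $T$ has exactly $t$ rows in $N(i)\setminus O(i)$, so $\sum_rq_r\le k+\varepsilon W$. The sets $O(i)$ are disjoint, as are the groups, and $1/\sqrt d\le\varepsilon$. Therefore
$$\sum_{i\in T}\eta_i\le\varepsilon ZK+\varepsilon(k+\varepsilon W+W)\le2\varepsilon ZK+2\varepsilon W.$$
Summing $w_i\le Z+2\eta_i$ now gives $W\le(1+4\varepsilon)ZK+4\varepsilon W$. Hence $W\le2ZK$, and the other two bounds in (16) follow. □

**Proof of Lemma 4.3.** The claim is trivial if $Z^j\ge K$, so assume $Z^j<K$. Then $j<J$. Every group has exactly $\lfloor Z^j\rfloor$ columns of level at most $j$, with the same list of levels. We call these columns *low*.

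If the given row has no owner, let $Q$ consist of that row alone. If its owner is $i$, let $Q$ be the set of all $j$-quiet rows of $O(i)$. It suffices to show that every column of $F$ whose spike lies in $Q$ is low.

Suppose not, and let $i^*$ be the *first* column added by Rule 2 that is not low and has $r^*=\pi(i^*)\in Q$. Let $(\mathbf h,\mathbf z)$ be its witness. The value $o_r$ is the same for all $r\in Q$, and we denote it by $o$. Negating the pair preserves (13)–(15), so we may assume $o\ge0$.

*Step 1: an inequality for each row of $Q$.* Let $U_r$ be the set of low columns in $T\cap G_r$, and put
$$\kappa_r=1+\sum_{l\in U_r}s_l^2/c_l.$$
Let $\kappa$ be the same expression with the sum taken over all low columns of a group. Then
$$\kappa_r\le\kappa,\qquad Z^{j-1}\le\kappa/\alpha_j. \tag{21}$$
For $j\ge0$, the second inequality follows from $\kappa\ge Z^j\alpha_j^2$ and $\alpha_j\ge1/Z$. For $j=-1$, it follows from $\kappa=\alpha_{-1}=1$.

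Fix $r\in Q$. The witness is supported on columns added before $i^*$. By the choice of $i^*$, every $l\in G_r$ that is not low and has $h_l\ne0$ therefore belongs to $T\setminus F$. For $l\in U_r$, inequality (15) gives
$$\Big|s_lh_l+\frac{s_l^2}{c_l}z_r\Big|\le\frac{s_l}{c_l}(1+\eta_l)\le\frac{s_l^2}{c_l\alpha_j}+\eta_l,$$
because $s_l\ge\alpha_j$ and $s_l\le c_l$. Substituting these bounds into (14), and using (18) and (21), we obtain
$$|\kappa_rz_r-o|\le\frac{\kappa_r}{\alpha_j}+p_r\le\frac{\kappa_r+\kappa}{\alpha_j}\qquad\text{for all }r\in Q. \tag{22}$$

*Step 2: the owner's contribution satisfies $o\le6\kappa/\alpha_j$.* Suppose otherwise. Then $o>0$, so there is an owner $i$. By (22), every $r\in Q$ satisfies
$$z_r\ge\frac{o-\kappa/\alpha_j}{\kappa_r}-\frac1{\alpha_j}>\frac4{\alpha_j}\ge4.$$
Since $i$ is $j$-regular, $|N(i)\setminus Q|\le t+d/Z\le2d/Z$. In particular, $|Q|\ge3d/4$. Using $\|\mathbf z\|_\infty\le Z$, we get
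$$\sum_{r\in N(i)}z_r\ge3d-2d=d.$$
Hence $\mathbf a_i^T\mathbf z\ge b_id-Z\ge\sqrt d/2-Z>1$, which contradicts admissibility.

*Step 3: the row $r^*$.* Let $T^*$ be the current set just before $i^*$ was added. It crowds no column, and $|\mathbf a_{i^*}^T\mathbf z|>1/2$. Lemma 4.1 gives $s_{i^*}|z_{r^*}|>1/4$. Since $i^*$ is not low, $s_{i^*}\le\alpha_j/64$, and therefore
$$|z_{r^*}|>16/\alpha_j. \tag{23}$$
If a low column $l\in G_{r^*}$ were outside $T^*$, then (13) and (23) would give $|\mathbf a_l^T\mathbf z|>16-1/4>1$. So all low columns of $G_{r^*}$ lie in $T^*$, and $\kappa_{r^*}=\kappa$. Now (22) and Step 2 give $|z_{r^*}|\le8/\alpha_j$, which contradicts (23). □

### 4.3 Proof of Theorem 3.3

The induction below compares correlations inside and outside a fixed set under bounded noise, as in [17], [18]. The geometric rate then follows as in [10].

Let $S$ index $k$ entries of $\mathbf x$ of largest magnitude, and let $\mathbf x_S$ keep only those entries. Put $\mathbf u=\mathbf A(\mathbf x-\mathbf x_S)$. Since $\|\mathbf a_i\|_1\le2\sqrt d$, condition (7) gives $\|\mathbf u\|_1\le k\omega$. Take $T$ from Theorem 3.2.

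We show by induction that $\mathbf x^\tau$ is supported on $T$. This is clear for $\tau=0$. Assuming it for $\tau$, put
$$\mathbf h=\mathbf x_S-\mathbf x^\tau,\qquad\mathbf z=\mathbf A\mathbf h+\mathbf u=\mathbf A(\mathbf x-\mathbf x^\tau),$$
and define $\lambda$ as in Theorem 3.2. By (6),
$$\|\mathbf z\|_2^2=\mathbf h^T\mathbf A^T\mathbf z+\mathbf u^T\mathbf z\le(2ZK+kZ)\lambda^2\le L\lambda^2. \tag{24}$$
Also $\|\boldsymbol\gamma-\mathbf A^T\mathbf z\|_\infty\le\omega$.

Suppose the algorithm does not stop at this iteration. Then $\|\boldsymbol\gamma\|_\infty>5\omega$, so $\lambda=\|\mathbf A^T\mathbf z\|_\infty>4\omega$. Consequently
$$\max_{l\notin T}|\gamma_l|\le\lambda/2+\omega<\lambda-\omega\le\|\boldsymbol\gamma\|_\infty.$$
The selected column $i$ thus lies in $T$, which completes the induction.

For this column, $\gamma_i\,\mathbf a_i^T\mathbf z\ge\frac45\gamma_i^2$ and $|\gamma_i|\ge\frac56\lambda$. Together with (24), this gives
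$$\|\mathbf z-\nu\gamma_i\mathbf a_i\|_2^2\le\|\mathbf z\|_2^2-\frac35\nu\gamma_i^2\le\Big(1-\frac\nu{3L}\Big)\|\mathbf z\|_2^2,$$
and (8) follows.

If $\omega=0$, then $\mathbf x=\mathbf x_S$, and (6) gives $\|\mathbf h\|_1\le L\lambda\le L\|\mathbf z\|_2$. Combining this with (8) and $\|\mathbf A\mathbf x\|_2\le\|\mathbf x\|_1$ proves (9).

If $\omega>0$, then $\|\mathbf z\|_2>4\omega$ as long as the algorithm runs, so (8) forces it to stop. Whenever it stops, $\lambda\le6\omega$, and (10) follows from (6) and (24). □

### 4.4 Proof of Corollary 3.4

Uniform recovery requires distinct $k$-sparse vectors to have distinct images. Any $2k$ columns must then be linearly independent, so $m\ge2k$.

For the upper bound, (2) and $k\le n^{1/3}$ give
$$m_0(K+1)\le n^{2/3}\,2^{O(\sqrt{\log n})}\log^3n\le n$$
for all $n$ above an absolute constant $n_0$. For these $n$, apply Lemma 3.1 and Theorem 3.3 with $m=m_0$. For $n\le n_0$, use the identity matrix and enlarge $C$. □

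## 5 CONCLUSION

Plain matching pursuit can recover all $k$-sparse vectors from $k^{1+o(1)}\log^3n$ measurements, with geometric convergence and stability under noise. The quadratic cost of the coherence-based theory is therefore not a limitation of the algorithm, and neither refitting nor pruning is needed to reach the optimal exponent of $k$.

Two questions remain. We do not know whether the overhead in (11) can be reduced to $O(\log n)$. We also do not know whether standard Gaussian matrices permit uniform exact recovery by MP with almost linearly many rows. By Proposition 3.5, a proof for such matrices could not rest on condition (4) holding for a superset within their restricted isometry range.

## APPENDIX

We prove Proposition 3.5. The matrix $\mathbf A^T\mathbf A$ has trace $n$ and rank at most $m$, so $\|\mathbf A^T\mathbf A\|_F^2\ge n^2/m$. Let $S$ index its $k$ rows of largest norm. Let $T\supseteq S$ satisfy (4), with $|T|\le M$. Then $\|\mathbf A_T^T\mathbf A\|_F^2\ge kn/m$.

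The matrix $\mathbf B=\mathbf A_T^\dagger\mathbf A=(\mathbf A_T^T\mathbf A_T)^{-1}\mathbf A_T^T\mathbf A$ therefore satisfies
$$\|\mathbf B\|_F^2\ge\frac{4kn}{9m}. \tag{A.1}$$

Every column of $\mathbf B$ has $\ell_1$-norm at most one. This follows from (4) outside $T$, and the columns indexed by $T$ are standard basis vectors.

Every row of $\mathbf A_T^\dagger$ has squared norm at most $2$. By the upper spectral bound, the $M$ entries of largest magnitude in any row of $\mathbf B$ have squares summing to at most $3$. Each remaining entry thus has magnitude at most $\sqrt{3/M}$. Since $n\ge M^{3/2}$,
$$\|\mathbf B\|_F^2\le3M+n\sqrt{3/M}\le\frac{5n}{\sqrt M}. \tag{A.2}$$
Comparing (A.1) and (A.2) gives $m\ge\frac4{45}k\sqrt M\ge k\sqrt M/12$. □
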